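# A Short Proof that Filtering Gives Sub-Gaussian Mean Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

With heavy-tailed data, the sample mean is unreliable at high confidence levels. The main theorem of *Efficient Estimators for Heavy-Tailed Machine Learning* states that a simple filtering algorithm, Filterpd, attains the sub-Gaussian error bound. It assumes a bounded fourth moment and a sample size at least quadratic in the effective rank. We give a short, self-contained proof of this theorem, using only the inequalities of Markov and Jensen, Taylor's formula and Gaussian integrals. The proof also gives more: finite variance and $n\gtrsim\log(1/\delta)$ samples suffice.

## 1 Introduction

Many learning procedures repeatedly average random vectors such as gradients, and a few extreme samples can spoil these averages. A robust mean estimator can be used in their place (Prasad et al., 2020). Anonymous (n.d.), which we call the source paper, studies a particularly simple one. Filterpd deletes about $\log(1/\delta)$ samples, one at a time and at random, favoring those that lie far out along the leading eigenvector of the empirical covariance. It then averages the rest.

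The analysis of such filters is usually much longer than their description. One constructs a large subset of good samples, proves concentration of its mean and of its covariance, and compares the algorithm's iterates with it. We show that this subset can be dispensed with.

Our contributions are the following:

- We prove Theorem 1 of the source paper for the unmodified algorithm. The proof has three short lemmas and uses no truncation of the sample, matrix concentration, empirical process theory or minimax duality.
- The same proof removes the fourth moment assumption and all dependence of the required sample size on the dimension and the effective rank.
- With a few more lines, it also covers adversarially corrupted samples.

**Notation and other definitions.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $[n]=\{1,\dots,n\}$. The effective rank of $\Sigma\neq0$ is $r(\Sigma)=\operatorname{trace}(\Sigma)/\|\Sigma\|\ge1$. The symbol $\lesssim$ hides universal constants. Throughout, $g\sim N(0,I_p)$ is an auxiliary vector independent of everything else, and $\mathbb E_g$ averages over $g$ alone.

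## 2 Efficient Mean Estimation by Filtering

We observe independent samples $z_1,\dots,z_n$ from a distribution $P$ on $\mathbb R^p$ with mean $\mu$ and covariance $\Sigma$. The benchmark is the error of the sample mean on Gaussian data at confidence $1-\delta$:

$$
\mathrm{OPT}_{n,\Sigma,\delta}=\sqrt{\frac{\operatorname{trace}(\Sigma)}{n}}+\sqrt{\frac{\|\Sigma\|\log(1/\delta)}{n}}. \tag{1}
$$

Under finite variance, this rate was attained by Catoni (2012) in one dimension, by Lugosi & Mendelson (2019) in all dimensions, and by Hopkins (2018) in polynomial time.

Filtering comes from work on adversarial corruption (e.g., Diakonikolas et al., 2017). The closest earlier analysis is that of Prasad et al. (2019). They obtain (1), under the hypotheses of the source paper, for a version of Filterpd that stops at a known variance threshold. Their proof truncates the sample to a ball, bounds the mean and the covariance of the truncated sample separately, and runs a martingale argument against it. (Our copy of the source paper omits its appendix, so we compare with this proof.)

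Later work treats finite variance. Diakonikolas et al. (2020) construct a stable subset using minimax duality, Talagrand's inequality and the matrix Bernstein inequality, at the cost of a factor $\sqrt{\log r(\Sigma)}$. They, and Hopkins et al. (2020), avoid this loss by first averaging the data in blocks. Cherapanamjeri & Lee (2024) remove it by Gaussian rounding. Oliveira et al. (2026) prove stability at the optimal rate through counting and truncation processes. Each of these stability results must still be combined with an analysis of the algorithm.

Algorithm 1 restates the estimator of the source paper.

**Algorithm 1: Filterpd**

> **Require:** samples $z_1,\dots,z_n$ and a number of steps $T<n$. Start with $S=[n]$.
>
> 1. Repeat $T$ times:
>    - Compute the mean $\widehat\theta_S$ of $(z_i)_{i\in S}$ and a unit leading eigenvector $v$ of their empirical covariance.
>    - Draw $i\in S$ with probability proportional to the score $\langle v,z_i-\widehat\theta_S\rangle^2$, and delete it from $S$.
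> 2. Return the mean $\widehat\theta$ of the remaining samples.

Ties between eigenvectors are broken by any fixed measurable rule. If all scores vanish, the index is drawn uniformly.

**Theorem 1.** *Suppose $P$ has finite covariance $\Sigma$, and let $1\le T\le n/250$. With probability at least $1-2e^{-T/14}$ over the samples and the deletions, Filterpd with $T$ steps returns $\widehat\theta$ satisfying*

$$
\|\widehat\theta-\mu\|\le 500\sqrt{\frac{\operatorname{trace}(\Sigma)+\|\Sigma\|\,T/14}{n}}.
$$

**Remarks:** In view of the stability results above, the finite-variance rate is to be expected, and our main contribution is the proof. Its idea is as follows. Add up the deletion probabilities that each sample receives during the run. If the covariance stays large, these totals are bounded, up to a small centering term, by one quadratic form of small trace. A single inequality for the sample shows that no such form can account for $T$ deletions. The same inequality shows that a small covariance forces an accurate mean. The full proof is in Appendix A.

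### 2.1 Consequences

The first consequence contains the main theorem of the source paper.

**Corollary 1.** *Fix $C_1\ge14$ and put $C_2=250(C_1+1)$. Let $\delta\in(0,1/4)$, let $P$ have finite covariance, and suppose $n\ge C_2\log(1/\delta)$. With probability at least $1-2\delta$, Filterpd with $T^*=\lceil C_1\log(1/\delta)\rceil$ steps satisfies*

$$
\|\widehat\theta-\mu\|\le 500\sqrt{(C_1+1)/14}\;\mathrm{OPT}_{n,\Sigma,\delta}.
$$

*In particular, this holds if $P$ has bounded fourth moment and*

$$
n\ge C_2\,r^2(\Sigma)\frac{\log^2(p/\delta)}{\log(1/\delta)}. \tag{2}
$$

**Remarks:** The source paper asserts the last statement, with an unspecified constant and probability $1-4\delta$. It writes $C$ for both $C_1$ and $C_2$. These must be read as different constants, since otherwise the algorithm could delete every sample when $p=1$.

**Corollary 2.** *Theorem 1 remains true if, before the algorithm runs, an adversary inspects the samples and replaces at most $T/84$ of them.*

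Thus with $\epsilon n$ corrupted samples, the choice $T=\lceil14\log(1/\delta)+84\epsilon n\rceil$ gives error $\lesssim\mathrm{OPT}_{n,\Sigma,\delta}+\sqrt{\epsilon\|\Sigma\|}$ with probability at least $1-2\delta$, provided $\delta<1/4$ and $T\le n/250$. Both corollaries are proved in Appendix B.

## 3 Discussion

The proof draws on several known ideas, although it invokes none of the following results.

- Lemma 1 is the PAC-Bayesian argument with Gaussian perturbations of Catoni & Giulini (2017), applied to a different influence function. Bahmani (2020) used the sine as an influence function.
- The passage from vectors to matrices in Lemma 2(a) is a form of the Gaussian rounding of Depersin & Lecué (2019) and Cherapanamjeri & Lee (2024).
- Lemma 2(b) is a variant of the covariance certificate for the mean (see Diakonikolas & Kane, 2019).
- Lemma 3 uses a standard exponential supermartingale. Martingale analyses of random deletion appear in Xu et al. (2013) and Prasad et al. (2019). Accumulating scores over rounds is familiar from regret analyses (Hopkins et al., 2020).

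What appears to be new is the way these ideas are joined. Gaussian averages of $1+\sin a-\cos a$ are explicit, so one inequality controls both the mean and all quadratic forms. Those averages have the shape $1-e^{-h}$, which is also the quantity that counts deletions. This match replaces the good subset and its separate concentration bounds. We have not optimized the constants.

## References

Anonymous. Efficient estimators for heavy-tailed machine learning. Manuscript under double-blind review, n.d.

Sohail Bahmani. Nearly optimal robust mean estimation via empirical characteristic function. arXiv:2004.02287, 2020.

Olivier Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48(4):1148–1185, 2012.

Olivier Catoni and Ilaria Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

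Yeshwanth Cherapanamjeri and Daniel Lee. Heavy-tailed contamination is easier than adversarial contamination. arXiv:2411.15306, 2024.

Jules Depersin and Guillaume Lecué. Robust subgaussian estimation of a mean vector in nearly linear time. arXiv:1906.03058, 2019.

Ilias Diakonikolas and Daniel M. Kane. Recent advances in algorithmic high-dimensional robust statistics. arXiv:1911.05911, 2019.

Ilias Diakonikolas, Gautam Kamath, Daniel M. Kane, Jerry Li, Ankur Moitra, and Alistair Stewart. Being robust (in high dimensions) can be practical. In *ICML*, pp. 999–1008, 2017.

Ilias Diakonikolas, Daniel M. Kane, and Ankit Pensia. Outlier robust mean estimation with subgaussian rates via stability. In *NeurIPS*, 2020.

Samuel B. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. arXiv:1809.07425, 2018.

Samuel B. Hopkins, Jerry Li, and Fred Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. In *NeurIPS*, 2020.

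Gábor Lugosi and Shahar Mendelson. Sub-Gaussian estimators of the mean of a random vector. *The Annals of Statistics*, 47(2):783–794, 2019.

Roberto I. Oliveira, Zoraida F. Rico, and Philip Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.

Adarsh Prasad, Sivaraman Balakrishnan, and Pradeep Ravikumar. A unified approach to robust mean estimation. arXiv:1907.00927, 2019.

Adarsh Prasad, Arun Sai Suggala, Sivaraman Balakrishnan, and Pradeep Ravikumar. Robust estimation via robust gradient estimation. *Journal of the Royal Statistical Society, Series B*, 82(3):601–627, 2020.

Huan Xu, Constantine Caramanis, and Shie Mannor. Outlier-robust PCA: the high-dimensional case. *IEEE Transactions on Information Theory*, 59(1):546–572, 2013.

## A Proof of Theorem 1

The case $\Sigma=0$ is trivial. Otherwise, put

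$$
k=\frac{T}{14},\qquad s^2=80n\Big(\|\Sigma\|+\frac{\operatorname{trace}(\Sigma)}{k}\Big),\qquad x_i=\frac{z_i-\mu}{s}.
$$

This normalization changes neither the leading eigenvectors nor the deletion probabilities. The $x_i$ are centered, and their covariance $\Gamma$ satisfies $40n\|\Gamma\|\le\frac12$ and $40n\operatorname{trace}(\Gamma)\le\frac k2$.

For nonempty $S\subseteq[n]$, let $\bar x_S$ be the mean of $(x_i)_{i\in S}$, and let $\lambda_S$ be the largest eigenvalue of the unnormalized matrix $\sum_{i\in S}(x_i-\bar x_S)(x_i-\bar x_S)^\top$.

### A.1 One inequality for the sample

Let $\phi(a)=1+\sin a-\cos a$. Then $\phi(0)=0$ and $\phi'(0)=1$, while $|\phi-1|$, $|\phi'|$ and $|\phi''|$ are at most $\sqrt2$. In particular $(e^\phi)''\le e^{1+\sqrt2}(2+\sqrt2)<40$. Taylor's formula gives, for all real $a$,

$$
\phi(a)\ge a-a^2,\qquad e^{\phi(a)}\le1+a+20a^2. \tag{3}
$$

For $\xi\sim N(0,\sigma^2)$, the Gaussian characteristic function gives

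$$
\mathbb E\,\phi(a+\xi)=e^{-\sigma^2/2}\,\phi(a)+\big(1-e^{-\sigma^2/2}\big). \tag{4}
$$

**Lemma 1.** *With probability at least $1-e^{-k}$,*

$$
\sum_{i=1}^n\mathbb E_g\,\phi(\langle v+g,x_i\rangle)\le2k+\tfrac12\|v\|^2\qquad\text{for all }v\in\mathbb R^p. \tag{5}
$$

*Proof.* Let $F(u)=\sum_i\phi(\langle u,x_i\rangle)$ and $Z=\mathbb E_ge^{F(g)}$. For fixed $u$, independence and (3) give $\mathbb Ee^{F(u)}\le(1+20u^\top\Gamma u)^n\le e^{20nu^\top\Gamma u}$. Hence

$$
\mathbb EZ\le\mathbb E_ge^{20ng^\top\Gamma g}=\det(I-40n\Gamma)^{-1/2}\le e^{40n\operatorname{trace}(\Gamma)}\le e^{k/2},
$$

where we used $(1-a)^{-1/2}\le e^a$ on $[0,\frac12]$. By Markov's inequality, $\log Z\le3k/2$ with probability at least $1-e^{-k}$.

For every $v$, shifting the Gaussian variable and applying Jensen's inequality gives

$$
\log Z=\log\mathbb E_g\,e^{F(v+g)-\langle v,g\rangle-\|v\|^2/2}\ge\mathbb E_gF(v+g)-\tfrac12\|v\|^2.
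$$

This proves (5), even with $3k/2$ in place of $2k$. ∎

**Lemma 2.** *Suppose $x_1,\dots,x_n$ satisfy (5). Then:*

*(a) For every positive semidefinite $M$,*

$$
\sum_{i=1}^n\big(1-e^{-x_i^\top Mx_i}\big)\le2k+\operatorname{trace}(M).
$$

*(b) For every $S\subseteq[n]$ of size $m\ge n-T$,*

$$
m^2\|\bar x_S\|^2\le8T(1+\lambda_S).
$$

*Proof.* (a) Average (5) over $v\sim N(0,2M)$. The right side becomes $2k+\operatorname{trace}(M)$. By (4) with $a=0$, the $i$-th term on the left becomes $1-e^{-x_i^\top Mx_i-\|x_i\|^2/2}\ge1-e^{-x_i^\top Mx_i}$.

(b) Put $a_i=\langle v,x_i\rangle$. By (4), the $i$-th term of (5) is a convex combination of $\phi(a_i)$ and $1$. It is therefore at least $a_i-a_i^2$, and also at least $-\frac12$. Using the first bound on $S$ and the second outside $S$, we get

$$
\sum_{i\in S}(a_i-a_i^2)\le2k+\tfrac T2+\tfrac12\|v\|^2\le T+\|v\|^2.
$$

Now $\sum_{i\in S}a_i=m\langle v,\bar x_S\rangle$ and $\sum_{i\in S}a_i^2\le(\lambda_S+m\|\bar x_S\|^2)\|v\|^2$. With $B=1+\lambda_S+m\|\bar x_S\|^2$, it follows that $m\langle v,\bar x_S\rangle-B\|v\|^2\le T$ for every $v$. Taking $v=m\bar x_S/(2B)$ gives

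$$
m^2\|\bar x_S\|^2\le4TB=4T(1+\lambda_S)+4Tm\|\bar x_S\|^2.
$$

Since $4T\le m/2$, the last term is at most half the left side. ∎

### A.2 Counting the deletions

Fix the sample. Let $i_t$ be the index deleted at step $t$, and let $q_{t,i}$ be the probability that $i_t=i$ given the earlier steps. Define

$$
H_{t,i}=\sum_{\ell\le t}q_{\ell,i},\qquad L=\sum_{i=1}^n\big(1-e^{-H_{T,i}}\big).
$$

Note that $H_{t,i}$ is determined before the draw at step $t$.

**Lemma 3.** *With probability at least $1-e^{-k}$ over the deletions, $T\le3L+k$.*

*Proof.* Let $w_t=e^{-H_{t,i_t}}\in[0,1]$. Its conditional mean given the earlier steps is $\bar w_t=\sum_iq_{t,i}e^{-H_{t,i}}$. We have

$$
\sum_{t=1}^T(1-w_t)\le L,\qquad\sum_{t=1}^T\bar w_t\le L.
$$

The first bound holds because the $i_t$ are distinct and $H_{t,i}\le H_{T,i}$. The second follows by telescoping $q_{t,i}e^{-H_{t,i}}\le e^{-H_{t-1,i}}-e^{-H_{t,i}}$, an instance of $q\le e^q-1$.

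Since $e^w\le1+2w$ on $[0,1]$, the conditional mean of $e^{w_t-2\bar w_t}$ is at most $1$. Thus $\mathbb E\exp\big(\sum_t(w_t-2\bar w_t)\big)\le1$. By Markov's inequality, $\sum_tw_t\le2\sum_t\bar w_t+k\le2L+k$ with probability at least $1-e^{-k}$. Adding $\sum_t(1-w_t)\le L$ finishes the proof. ∎

### A.3 Completing the proof

With probability at least $1-2e^{-k}$, both (5) and $T\le3L+k$ hold. We work on this event. Let $S_t$ and $v_t$ be the index set and the eigenvector used at step $t$, and let $S$ be the final set.

We claim that $\lambda_S\le24$. Suppose not. The formula

$$
\lambda_S=\max_{\|v\|=1}\ \min_{c\in\mathbb R}\ \sum_{i\in S}(\langle v,x_i\rangle-c)^2
$$

shows that $\lambda_S$ is monotone in $S$, so $\lambda_{S_t}>24$ at every step. The scores at step $t$ sum to $\lambda_{S_t}$. Hence, for $i\in S_t$,

$$
q_{t,i}=\frac{\langle v_t,x_i-\bar x_{S_t}\rangle^2}{\lambda_{S_t}}
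\le\frac{2\langle v_t,x_i\rangle^2}{\lambda_{S_t}}+\frac{2\|\bar x_{S_t}\|^2}{\lambda_{S_t}}
\le\frac{\langle v_t,x_i\rangle^2}{12}+\frac{17T}{n^2}.
$$

The last step uses Lemma 2(b) and $16(1+\frac1{24})(\frac{250}{249})^2<17$. The final bound also holds for $i\notin S_t$, where $q_{t,i}=0$. Summing over $t$ gives

$$
H_{T,i}\le x_i^\top Mx_i+\frac{17T^2}{n^2},\qquad\text{where } M=\frac1{12}\sum_{t=1}^Tv_tv_t^\top .
$$

Lemma 2(a) holds for all $M$ simultaneously, so it applies to this one, whose trace is $T/12$. Since $1-e^{-a-b}\le1-e^{-a}+b$ for $a,b\ge0$, we obtain $L\le2k+T/12+17T^2/n$. Therefore

$$
T\le3L+k\le7k+\frac T4+\frac{51T^2}{n}\le\Big(\frac12+\frac14+\frac{51}{250}\Big)T<T.
$$

This contradiction proves the claim.

Lemma 2(b) now gives $\|\bar x_S\|^2\le200T/(n-T)^2$. In the original coordinates,

$$
\|\widehat\theta-\mu\|^2=s^2\|\bar x_S\|^2\le\frac{200\cdot14\cdot80\,n}{(n-T)^2}\big(\operatorname{trace}(\Sigma)+k\|\Sigma\|\big)\le500^2\,\frac{\operatorname{trace}(\Sigma)+k\|\Sigma\|}{n}.\qquad∎
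$$

## B Proofs of the Corollaries

**Proof of Corollary 1.** Since $\log(1/\delta)>1$, we have

$$
14\log(1/\delta)\le T^*\le(C_1+1)\log(1/\delta)\le n/250.
$$

Theorem 1 with $T=T^*$ gives the stated error and probability. Condition (2) implies $n\ge C_2\log(1/\delta)$ because $r(\Sigma)\ge1$ and $p\ge1$. ∎

**Proof of Corollary 2.** Each term on the left of (5) lies in $[1-\sqrt2,1+\sqrt2]$. Replacing at most $T/84=k/6$ samples therefore raises the sum by at most $k/2$. The proof of Lemma 1 gave $3k/2$ in place of $2k$, so on the same event (5) holds for the corrupted sample. The rest of Appendix A uses nothing else about the sample. If $\Sigma=0$, run the argument with an arbitrary $s>0$ and let $s\downarrow0$. ∎
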